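# When Does the Euclidean Score Identify the Temperature? Sigmoid Gating Mixture of Experts with Normalized Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean affinity score was introduced into sigmoid-gated mixtures of experts to stop the temperature from interacting with the other gating parameters. Routers, however, often act on normalized inputs, which lie on a sphere or an ellipsoid. We determine the input geometries for which the score achieves its purpose. For multinomial logistic experts and almost every true model, the local minimax rate for the temperature is $n^{-1/2}$ for every number $k$ of fitted experts if and only if the inputs lie on no sphere. On a sphere, the interaction returns as a second-order partial differential equation involving the wave operator. We find the exact value of $k$ at which the rate $n^{-1/2}$ is lost. We also show that the rate is exactly $n^{-1/3}$ in an explicit range beyond this value, and that its exponent tends to zero as $k$ grows. If the inputs lie on two spheres, as they do after layer normalization without gain, the temperature is not identifiable.

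## 1 Introduction

A mixture of experts (MoE) combines several predictors through input-dependent weights [9]. In many routers, the sharpness of these weights is set by a learnable temperature [5]. With an inner product score the temperature cannot be estimated, because rescaling it is the same as rescaling the gating parameters. For the sigmoid-gated multinomial logistic MoE (MLMoE), Pham et al. [15] therefore proposed the gate

$$u(x;\alpha,\beta,\tau):=\sigma\Big(\frac{\|x-\alpha\|+\beta}{\tau}\Big),$$

with centre $\alpha$, bias $\beta$ and temperature $\tau$. Their bound for the temperature is pointwise in the true model. It has order $(\log n/n)^{1/4}$ when every true expert is fitted more than once.

The geometry of the inputs plays no role in that analysis. Yet RMS normalization [18] places the inputs on a sphere, and layer normalization [1] places them on a sphere inside a hyperplane. The router of [5], which motivated the temperature in [15], also normalizes its inputs. This raises a question: *for which inputs does the Euclidean score actually separate the temperature from the other parameters?*

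**Contributions.** The answer depends on the number of spheres that contain the inputs. Table 1 summarizes it.

*No sphere.* The temperature is estimable at rate $n^{-1/2}$, uniformly near the true model and for any amount of over-specification (Section 3).

*One sphere.* A new parameter interaction holds at every parameter value. It has no effect on the rate below an explicit number $k_c$ of fitted experts, and it rules out the parametric rate from $k_c$ onward (Section 4.1).

*Two spheres.* The temperature is not identifiable, even if the number of experts is known (Section 4.2).

Section 5 discusses implications and limitations. All proofs are in the appendices.

**Table 1.** Local minimax rates for the temperature. Of the true centres, $k_0$ lie on the sphere and $\bar k$ lie off it. The threshold $k_c$ is defined in (4).

| Input space in $\mathbb R^d$ | Fitted experts | Rate | Theorem |
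|---|---|---|---|
| On no sphere | all $k$ | $\asymp n^{-1/2}$ | 1 |
| Open in a sphere | $k<k_c$ | $\asymp n^{-1/2}$ | 2 |
| Open in a sphere | $k_c\le k<k_0+d\bar k$ | $\asymp n^{-1/3}$ | 2 |
| Open in a sphere | $k\ge k_0+(d+2)\bar k$ | $\gtrsim n^{-3/10}$ | 2 |
| On exactly one sphere | $k\ge k_0+(2L)^{d+1}\bar k$ | $\gtrsim n^{-1/(2L)}$ | 3 |
| On two spheres | all $k$ | $\asymp 1$ | 4 |

**Notation.** We write $[k]=\{1,\dots,k\}$, $e_i$ for the standard basis vectors, $\sigma$ for the sigmoid, $S$ for the softmax map, and $d_H$ for the Hellinger distance. A sphere is a set $\{x\in\mathbb R^d:\|x-x_0\|=R\}$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the true model, the law of $X$, the number $k$ and the radius $\varepsilon$ below, but not on $n$.

## 2 Related Work

The interaction of the temperature with an inner product score was studied for softmax gates in [13] and for sigmoid gates in [15]. Distance-based gates also appear in [6]. The cosine router has interactions caused by normalizing the *parameters* [14]. To our knowledge, an interaction caused by normalizing the *inputs* has not been identified before, and minimax rates for the temperature of the Euclidean gate were not known.

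Heinrich and Kahn [7] showed that local minimax rates in finite mixtures can be much slower than pointwise rates, and we adopt their local viewpoint. The closest analogue of our problem is a Gaussian mixture with unknown variance, where the heat equation couples location and scale [4, 8, 17]. From that literature we borrow moment matrices [11] and quadrature constructions [17]. The operator in our problem is indefinite, and its signature determines the threshold. The upper bound $n^{-1/3}$ rests on a quantitative variant of an idea of Landsberg and Teitler [10], who bounded the Waring rank of a form through its singular points.

## 3 Inputs on No Sphere

**Problem setup.** The data $(X_i,Y_i)_{i=1}^n\subset\mathbb R^d\times[K]$, with $K\ge2$, are i.i.d. from the model of [15]:

$$p_G(\cdot\mid x)=\sum_{i=1}^k\frac{w_i\,\sigma(g_i(x))}{\sum_{l=1}^k w_l\,\sigma(g_l(x))}\,S(a_i^\top x+b_i),\qquad g_i(x):=\frac{\|x-\alpha_i\|+\beta_i}{\tau}.$$

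Here $a_i\in\mathbb R^{d\times K}$, $b_i\in\mathbb R^K$, $\tau>0$, and $G=\sum_iw_i\delta_{(\alpha_i,\beta_i,\tau,a_i,b_i)}$ is the mixing measure. The weights $w_i\ge0$ correspond to $\exp(\gamma_i)$ in [15]. Only their ratios matter, so we let them sum to one.

Fix $G^*$ with $k^*\ge2$ distinct atoms of positive weight. For $k\ge k^*$, let $\mathcal G_k(\varepsilon)$ consist of the mixing measures with $k$ atoms, possibly repeated, such that:

- each atom lies within $\varepsilon$ of an atom of $G^*$;
- $|\sum_{i\in\mathcal A_j}w_i-w_j^*|\le\varepsilon$ for all $j$, where the Voronoi cell $\mathcal A_j$ indexes the atoms near the $j$-th atom of $G^*$.

The local minimax risk is

$$R_n(k):=\inf_{\widehat\tau}\sup_{G\in\mathcal G_k(\varepsilon)}\mathbb E_G|\widehat\tau-\tau|.$$

All results hold for every sufficiently small fixed $\varepsilon>0$.

**Assumptions.** We assume the following throughout.

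**(A.1)** $X$ has a density with respect to the volume measure of a bounded, connected, semialgebraic, real-analytic submanifold $M\subset\mathbb R^d$ that is not contained in a line.

**(A.2)** Let $r_j(x):=\|x-\alpha_j^*\|$. If polynomials $Q_0,\dots,Q_{k^*}$ satisfy $Q_0+\sum_{j\ge1}Q_jr_j=0$ on a nonempty open subset of $M$, then they all vanish on $M$.

**(A.3)** Let $E$ be the linear span of $M-M$. Regard each difference of two columns of $a_j^*$ as a linear form on $E$. These forms are nonzero, and forms from different experts are never proportional.

The first assumption covers open balls, spheres, ellipsoids and products of spheres. The other two exclude a null set of parameters.

**Proposition 1 (Genericity).** *Under (A.1), assumptions (A.2) and (A.3) hold for Lebesgue almost all centres and slopes. If $M$ is open in the unit sphere and $d\ge3$, then (A.2) holds whenever the centres are nonzero and $\alpha_i^*\notin\{\alpha_j^*,\alpha_j^*/\|\alpha_j^*\|^2\}$ for $i\ne j$.*

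The proof is in Appendix B.1. We now state the first main result.

**Theorem 1.** *Suppose that $M$ lies on no sphere. For every $k\ge k^*$ and all $G,G'\in\mathcal G_k(\varepsilon)$,*

$$\mathbb E_X\big[d_H(p_G(\cdot\mid X),p_{G'}(\cdot\mid X))\big]\gtrsim|\tau-\tau'|.\tag{1}$$

*Moreover, $R_n(k)\asymp n^{-1/2}$.*

The proof is in Appendix A.2. Both measures in (1) may vary, and their atoms need not be separated. By comparison, the Voronoi loss of [15] fixes $G'=G^*$, and it controls only $|\tau-\tau^*|^2$ when every cell contains several atoms.

The reason for (1) is that the data determine the weighted average of $g_i(x)^2$ over each cell. This average contains the term $\|x\|^2/\tau^2$. The other terms can absorb it only if $\|x\|^2$ is affine on $M$, that is, only if $M$ lies on a sphere.

## 4 Inputs on a Sphere

### 4.1 One sphere

After translating and rescaling, we may take the sphere to be $\{\|x\|=1\}$.

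**Parameter interaction.** Let $r=\|x-\alpha\|$, and let $\Box:=\Delta_\alpha-\partial_\beta^2$ be the wave operator. With $\sigma'$ evaluated at $(r+\beta)/\tau$, direct differentiation gives

$$\Box u=\frac{(d-1)\sigma'}{\tau r},\qquad(\tau\partial_\tau+2\alpha^\top\nabla_\alpha+\beta\partial_\beta)u=\frac{(\|\alpha\|^2-\|x\|^2)\sigma'}{\tau r}.$$

On the unit sphere, the ratio of these two expressions does not depend on $x$. Hence

$$\tau\frac{\partial u}{\partial\tau}=\mathcal Lu,\qquad\mathcal L:=\frac{\|\alpha\|^2-1}{d-1}\,\Box-2\alpha^\top\nabla_\alpha-\beta\partial_\beta.\tag{2}$$

When $\|\alpha\|=1$, this equation has first order. It then reflects the classical inversion identity

$$\|x-e^h\alpha\|=e^h\|x-e^{-h}\alpha\|\qquad(\|x\|=\|\alpha\|=1,\ h\in\mathbb R).\tag{3}$$

Let $k_-$, $k_0$ and $k_+$ count the true centres inside, on and outside the sphere. Put $\bar k:=k_++k_-$ and

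$$k_c:=k_0+(d+1)\max(k_+,k_-)+2\min(k_+,k_-).\tag{4}$$

**Theorem 2.** *Suppose that $M$ is open in the unit sphere, and let $k\ge k^*$.*

*(i) If $k<k_c$, then (1) holds and $R_n(k)\asymp n^{-1/2}$.*

*(ii) If $k\ge k_c$, then $R_n(k)\gtrsim n^{-1/3}$. If also $k<k_0+d\bar k$, then $R_n(k)\asymp n^{-1/3}$.*

*(iii) If $k\ge k_0+(d+2)\bar k$, then $R_n(k)\gtrsim n^{-3/10}$.*

The proof is in Appendix A.3. As an example, take $d=10$, with one true centre inside the sphere and one outside. The rate is $n^{-1/2}$ for $k\le12$ and exactly $n^{-1/3}$ for $13\le k\le19$. It is strictly slower for $k\ge24$.

Formula (4) can be read from (2). To hide a change of temperature, one of two competing models must spread a centre in all $d$ directions, which takes $d+1$ atoms. The other must spread the bias, which takes two. The sign of $\|\alpha_j^*\|-1$ decides which model does which. Since the temperature is shared, it must be hidden in every cell at once. The main work is to show that no interaction of higher order can do this with fewer atoms.

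**Theorem 3.** *Suppose that the unit sphere is the only sphere containing $M$. If $\bar k=0$, then $R_n(k)\asymp1$ for all $k\ge k^*$. If $\bar k\ge1$, let $m:=\lfloor(k-k_0)/\bar k\rfloor$. Then $R_n(k)\lesssim n^{-1/(4m)}$, and*

$$R_n(k)\gtrsim n^{-1/(2L)}\quad\text{for every integer }L\ge1\text{ with }(2L)^{d+1}\le m.$$

The proof is in Appendix A.4. If some centre lies off the sphere, the rate is therefore polynomial for each $k$, but no polynomial rate holds for all $k$.

### 4.2 Two spheres

Layer normalization without gain produces inputs with $\|x\|^2=d$ and $\sum_ix_i=0$. These lie on a whole pencil of spheres.

**Theorem 4.** *If $M$ lies on two distinct spheres, then $\mathcal G_{k^*}(\varepsilon)$ contains two mixing measures with different temperatures and the same conditional density on $M$. Consequently $R_n(k)\asymp1$ for all $k\ge k^*$.*

The proof is in Appendix A.5. In particular, Theorem 3 of [15] needs a condition on the inputs beyond boundedness. Together, Theorems 1, 3 and 4 show that **$R_n(k)\asymp n^{-1/2}$ for all $k$ if and only if $M$ lies on no sphere.**

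## 5 Discussion

Whether the Euclidean score separates the temperature from the other parameters is decided by the spheres that contain the inputs.

**Practical implications.**

*(I.1) The choice of normalization matters.* Ignore the stabilizing constant in the normalization layer. Without gain, RMS normalization falls under Theorem 2, while layer normalization falls under Theorem 4.

*(I.2) A nonconstant gain restores the parametric rate.* Apply an invertible diagonal gain $\Gamma$ after either normalization, with $d\ge3$. The image is centrally symmetric, so it lies on a sphere only if $\|\Gamma x\|$ is constant. Testing the directions $e_i-e_j$ shows that all $|\Gamma_{ii}|$ must then be equal. For any other gain, Theorem 1 applies.

**Limitations and future directions.** Our results are local, concern only the temperature, and do not track how the constants depend on $d$. When $\bar k\ge1$, the slow rates in Theorem 2 are a minimax phenomenon: the proof of part (i) gives (1) for every $k$ if $G'=G^*$ is held fixed.

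The threshold $k_c$ is exact for every configuration of centres. However, the range in which we prove the exact rate $n^{-1/3}$ is nonempty only if $\max(k_+,k_-)<(d-2)\min(k_+,k_-)$. For the other values $k\ge k_c$, we bound the exponent but do not determine it.

## A Proofs of Main Results

### A.1 Reduction to analytic arcs

Fix a connected open piece $U\subset M$ with $\mathbb P(X\in U)>0$ whose closure avoids the true centres. We take $U$ to be the graph of an analytic algebraic map over a ball. Countably many such graphs cover $M$ minus the centres, so this is possible. By analyticity, a polynomial that vanishes on $U$ vanishes on $M$.

An *arc* is a pair $(G_t,G_t')$, $0\le t<t_0$, of mixing measures with $k$ atoms whose weights and parameters are analytic in $t$. We require that $G_0=G_0'=G^*$, that every atom starts at an atom of $G^*$, and that $\tau\not\equiv\tau'$. Primes refer to $G_t'$.

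We expand all quantities in powers of $t$, with coefficients that are numbers or functions on $U$. The *order* of such a series is the index of its first nonzero coefficient. Set

$$s:=\operatorname{ord}(\tau-\tau'),\qquad v:=\operatorname{ord}(p_{G_t}-p_{G_t'}).$$

If $v=\infty$, we read $O(t^v)$ with an arbitrarily large exponent. The next two propositions are proved in Appendix B.

**Proposition 2 (From arcs to rates).** *Let $\kappa\ge1$.*

*(a) Suppose that $2\kappa$ is an integer and that $v\le\kappa s$ on every arc. Then $\mathbb E_X[d_H(p_G,p_{G'})]\gtrsim|\tau-\tau'|^\kappa$ on $\mathcal G_k(\varepsilon)$, and $R_n(k)\lesssim n^{-1/(2\kappa)}$.*

*(b) Suppose that for all small $h>0$ there are $G,G'\in\mathcal G_k(\varepsilon)$ with $|\tau-\tau'|\asymp h$ and $\sup_M\|p_G-p_{G'}\|\lesssim h^\kappa$. Then $R_n(k)\gtrsim n^{-1/(2\kappa)}$.*

Changing only the temperature in (b) gives $R_n(k)\gtrsim n^{-1/2}$ in all cases.

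**Proposition 3 (Score moments).** *On every arc, for all $j\in[k^*]$ and $l\ge0$,*

$$\sum_{i\in\mathcal A_j}w_i\,g_i^l-\sum_{i\in\mathcal A_j'}w_i'\,(g_i')^l=O(t^v)\quad\text{on }U.\tag{5}$$

*This remains true if each $l$-th power is replaced by its even part, meaning the terms of its binomial expansion that contain an even power of the distance.*

### A.2 Proof of Theorem 1

Consider an arc, and let $W$ and $W'$ be the total weights of the first cell. The even part of (5) with $l=2$ reads

$$\Big(\frac W{\tau^2}-\frac{W'}{\tau'^2}\Big)\|x\|^2+(\text{affine function of }x)=O(t^v).$$

Since $M$ lies on no sphere, $\|x\|^2$ is not affine on $U$. Therefore $W/\tau^2-W'/\tau'^2=O(t^v)$.

The case $l=0$ gives $W-W'=O(t^v)$, and $W(0)>0$. Hence $\tau-\tau'=O(t^v)$, that is, $v\le s$. Proposition 2(a) completes the proof. ∎

### A.3 Proof of Theorem 2

Write $c_j:=(\|\alpha_j^*\|^2-1)/(d-1)$ and $\theta:=(\alpha,\beta)$.

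**Lemma 1.** *Let $M$ lie on the unit sphere and in no hyperplane. Suppose that*

$$\frac{\zeta^\top(\alpha_j^*-x)+(d-1)\rho}{r_j}+\zeta_0=-\lambda(r_j+\beta_j^*)\quad\text{on }U.$$

*Then $\zeta=-2\lambda\alpha_j^*$, $\zeta_0=-\lambda\beta_j^*$ and $\rho=\lambda c_j$.*

*Proof.* Multiply by $r_j$ and apply (A.2). This gives $\zeta_0=-\lambda\beta_j^*$, and shows that the affine function

$$\zeta^\top(\alpha_j^*-x)+(d-1)\rho+\lambda(1+\|\alpha_j^*\|^2-2\alpha_j^{*\top}x)$$

vanishes on $M$. Its coefficients are therefore zero. ∎

In Steps 1 to 3 we consider an arc with $v>s$. Exchanging the two measures if necessary, we may write $\tau'/\tau=1+ct^s+O(t^{s+1})$ with $c>0$.

**Step 1: A limiting differential operator.** Fix $j$ with $c_j\ne0$, and let

$$\nu_t:=\sum_{i\in\mathcal A_j}w_i\delta_{\theta_i}-\sum_{i\in\mathcal A_j'}w_i'\delta_{\theta_i'}.$$

Multiplying (5) by $\tau^l$ gives

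$$\int(\|x-\alpha\|+\beta)^l\,d\nu_t=-l\,c\,w_j^*\,t^s(r_j+\beta_j^*)^l+O(t^{s+1}).\tag{6}$$

Let $q$ be the least order of a moment of $\nu_t$ about $\theta_j^*$. Equation (6) with $l=1$ shows that $q\le s$. Moments of degree greater than $q$ have order greater than $q$, because all atoms are within $O(t)$ of $\theta_j^*$. Hence, for $\phi$ analytic near $\theta_j^*$,

$$\int\phi\,d\nu_t=t^qP[\phi]+O(t^{q+1}),$$

where $P$ is a nonzero finite combination of partial derivatives at $\theta_j^*$. By (6), every univariate polynomial $F$ satisfies

$$P\big[F(\|x-\alpha\|+\beta)\big]=-\lambda\,(r_j+\beta_j^*)\,F'(r_j+\beta_j^*)\quad\text{on }U.\tag{7}$$

Here $\lambda=cw_j^*$ if $q=s$, and $\lambda=0$ if $q<s$.

Let $N$ be the larger of $2$ and the differential order of $P$. Let $P_N$ be the homogeneous polynomial that represents the derivatives of order $N$ in $P$. Taking $F(z)=(z-r_j(x)-\beta_j^*)^N$ in (7) yields

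$$P_N\big((\alpha_j^*-x)/r_j,\,1\big)=0.$$

The map $x\mapsto(\alpha_j^*-x)/r_j$ is a local diffeomorphism of the sphere wherever $\alpha_j^{*\top}x\ne1$. By analyticity and homogeneity, $P_N$ vanishes on the whole cone $\mathcal C:=\{(\omega,\omega_0):\|\omega\|=|\omega_0|\}$.

**Step 2: Counting atoms.** On polynomials, the quadratic form $\phi\mapsto P[\phi^2]$ is the limit of $t^{-q}\int\phi^2d\nu_t$. If it is positive definite on a finite-dimensional space, then so is the approximating form for small $t$. No nonzero member of that space can then vanish at all atoms in $\mathcal A_j$. Thus $|\mathcal A_j|$ is at least the positive index of the form. Likewise, $|\mathcal A_j'|$ is at least its negative index.

*Case $N\ge3$.* Let $V$ be spanned by the monomials in $\theta-\theta_j^*$ of degrees $N-1$ and $N$. The form vanishes on $V$, since $2N-2>N$.

Suppose that an affine function $\phi_0+z^\top(\theta-\theta_j^*)$ is orthogonal to $V$. Pairing with degree $N$ gives $\phi_0=0$. Pairing with degree $N-1$ then gives $z^\top\nabla P_N\equiv0$, so $P_N$ vanishes on $\mathcal C+\mathbb Rz$. The normals to $\mathcal C$ span $\mathbb R^{d+1}$, so this set has interior points unless $z=0$. Since $P_N\ne0$, we get $z=0$.

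A basis of the affine functions therefore has a dual family in $V$. Their joint Gram matrix has the form $\begin{pmatrix}A&I\\I&0\end{pmatrix}$, which has $d+2$ eigenvalues of each sign. Hence $|\mathcal A_j|,|\mathcal A_j'|\ge d+2$.

*Case $N=2$.* A quadratic form that vanishes on $\mathcal C$ is a multiple of $\|\omega\|^2-\omega_0^2$. Also, $P[1]=0$ by (7). So

$$P=\rho\,\Box+\zeta^\top\nabla_\alpha+\zeta_0\partial_\beta.$$

Equation (7) with $F(z)=z$ and Lemma 1 show that $P$ is $\lambda\mathcal L$ evaluated at $\theta_j^*$. In particular, $\lambda>0$ and $q=s$.

On the linear forms in $\theta-\theta_j^*$, the Gram matrix is $2\lambda c_jJ$, where $J:=\operatorname{diag}(I_d,-1)$. Choose an affine function with constant term $1$ that is orthogonal to these linear forms. The polynomial $(\beta-\beta_j^*)^2$ is orthogonal to itself and to the linear forms, but not to this affine function. These two functions add one eigenvalue of each sign. Consequently

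$$|\mathcal A_j|\ge d+1,\ \ |\mathcal A_j'|\ge2\quad\text{if }c_j>0,\qquad|\mathcal A_j|\ge2,\ \ |\mathcal A_j'|\ge d+1\quad\text{if }c_j<0.$$

These inequalities hold in both cases, and every cell is nonempty. Summing over the cells of each measure gives $k\ge k_c$. So if $k<k_c$, every arc has $v\le s$, and Proposition 2(a) proves (i).

**Step 3: The upper bound in (ii).** Let $k<k_0+d\bar k$. By Proposition 2(a), it suffices to show that $v\le3s/2$.

Some cell with $c_j\ne0$ has $|\mathcal A_j|+|\mathcal A_j'|\le2d-1$, so it falls under the case $N=2$. Put $y_i:=\alpha_i/\tau^2$ and $y_i':=\alpha_i'/\tau'^2$, and let

$$\widetilde\nu_t:=\sum_{i\in\mathcal A_j}w_i\delta_{y_i}-\sum_{i\in\mathcal A_j'}w_i'\delta_{y_i'}.$$

On the sphere, the even part of $g_i^{2l}$ agrees with a polynomial in $x$ of degree at most $l$, whose part of degree $l$ is $(-2y_i^\top x)^l$. A polynomial that vanishes on $U$ is divisible by $\|x\|^2-1$. By Proposition 3, $\int(y^\top x)^l\,d\widetilde\nu_t$ is therefore a polynomial multiple of $\|x\|^2$, up to $O(t^v)$.

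We use this for $l\le3$. For an affine function $\xi(y)=\xi_0+z^\top y$ with coefficient norm $\|\xi\|$, it gives

$$\int\xi^2d\widetilde\nu_t=\gamma_t\,z^\top z+O(t^v\|\xi\|^2),\qquad\int\xi^3d\widetilde\nu_t=(z^\top z)\Lambda_t(\xi)+O(t^v\|\xi\|^3).\tag{8}$$

Here $\gamma_t$ is a scalar and $\Lambda_t$ is a linear functional. These are identities between forms, so they can be polarized and extended to complex $\xi$.

Next let $\phi(\alpha,\tau):=\|\alpha/\tau^2-\alpha_j^*/\tau^{*2}\|^2$. Since $\partial_\tau\phi$ vanishes at the true parameters,

$$\int\|y-\alpha_j^*/\tau^{*2}\|^2d\widetilde\nu_t=t^sP[\phi(\cdot,\tau^*)]+O(t^{s+1})=\frac{2d\lambda c_j}{\tau^{*4}}\,t^s+O(t^{s+1}).$$

Comparing with (8) gives $|\gamma_t|\asymp t^s$.

Fix a small $t>0$. Relabel all atoms of $\widetilde\nu_t$ as $y_i$, with absolute weights $w_i$. Every complex affine $\xi$ satisfies

$$\sum_iw_i|\xi(y_i)|^2\gtrsim t^s\|\xi\|^2.\tag{9}$$

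Indeed, if $\|z\|$ is below a small fixed multiple of $\|\xi\|$, then $|\xi|\gtrsim\|\xi\|$ at every atom, and the total weight is bounded below. Otherwise, bound the sum below by $|\int\xi\bar\xi\,d\widetilde\nu_t|$ and use (8).

By (9), the vectors $\sqrt{w_i}(1,y_i)$ span $\mathbb R^{d+1}$. Choose a set $I$ of $d+1$ of them with the largest absolute determinant. Let $\chi_i$, $i\in I$, be the barycentric coordinates of the corresponding atoms. Cramer's rule gives $w_l\chi_i(y_l)^2\le w_i\le1$ for every atom $y_l$. Hence (9) yields $\|\chi_i\|\lesssim t^{-s/2}$.

At most $d-2$ atoms lie outside $I$. The complex affine functions that vanish at these atoms and satisfy $\Lambda_t(\xi)=0$ form a space of dimension at least two. That space contains a function $\xi$ with $\|\xi\|=1$ and $z^\top z=0$. For this $\xi$ and any $i\in I$, the main term in the polarized cubic identity (8) vanishes. Thus

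$$w_i|\xi(y_i)|^2=\Big|\int\xi^2\chi_i\,d\widetilde\nu_t\Big|\lesssim t^v\|\chi_i\|\lesssim t^{v-s/2}.$$

Summing over $I$ and using (9) gives $t^s\lesssim t^{v-s/2}$. Therefore $v\le3s/2$.

**Step 4: The lower bounds.** Give $G$ the temperature $\tau^*$ and $G'$ the temperature $e^h\tau^*$. In both measures, cell $j$ has total weight $w_j^*$ and uses only the expert $(a_j^*,b_j^*)$.

If $c_j=0$, use the single atom $(e^{-h}\alpha_j^*,\beta_j^*)$ in $G$ and $(e^h\alpha_j^*,e^h\beta_j^*)$ in $G'$. By (3), the two scores coincide.

If $c_j\ne0$, distribute the gating parameters of $G$ and $G'$ respectively as

$$\theta_j^*-h(2\alpha_j^*,\beta_j^*)+\sqrt h\,Z\qquad\text{and}\qquad\theta_j^*+\sqrt h\,Z'.$$

Here $Z$ and $Z'$ are centred, finitely supported and of size $o(h^{-1/2})$. Their covariances are bounded and satisfy $\operatorname{Cov}Z-\operatorname{Cov}Z'=2c_jJ$.

Since $\alpha_j^*$ is off the sphere, $u$ is smooth in its parameters, uniformly over $x\in M$. In the Taylor expansions of the two averages of $u$, the terms of order $h$ agree by (2). The averages therefore differ by

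$$O\Big(h^{3/2}\|\mathbb EZ^{\otimes3}-\mathbb EZ'^{\otimes3}\|+h^2\big(1+\mathbb E\|Z\|^4+\mathbb E\|Z'\|^4\big)\Big).\tag{10}$$

The gate denominators are bounded below, so the sum of these errors bounds $\sup_M\|p_G-p_{G'}\|$ up to a constant.

For (ii), let $T$ be uniform on the vertices of a centred regular simplex in $\mathbb R^d$ with covariance $I_d$. If $c_j>0$, take $Z=\sqrt{2|c_j|}\,(T,0)$ and $Z'=\sqrt{2|c_j|}\,(0,\pm1)$ with a fair sign. If $c_j<0$, exchange them. Both measures have at most $k_c$ atoms, and (10) is $O(h^{3/2})$.

For (iii), let $B$ be a positive diagonal matrix of size $d+1$, and put $\eta:=h^{1/6}$. Let $T$ equal $e_i/\sqrt{\pi_i}$ with probability $\pi_i:=\eta^2B_{ii}^6$ for each $i$, and equal $0$ otherwise. Then $\mathbb ET=O(\eta)$ and $\operatorname{Cov}T=I+O(\eta^2)$. The vector

$$Z_B:=B(\operatorname{Cov}T)^{-1/2}(T-\mathbb ET)$$

takes $d+2$ values of size $O(\eta^{-1})$, and

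$$\operatorname{Cov}Z_B=B^2,\qquad\mathbb EZ_B^{\otimes3}=\eta^{-1}\sum_ie_i^{\otimes3}+O(\eta),\qquad\mathbb E\|Z_B\|^4=O(\eta^{-2}).$$

Take $Z=Z_B$ and $Z'=Z_{B'}$ with $B^2-B'^2=2c_jJ$. Then (10) is $O(h^{3/2}\eta+h^2\eta^{-2})=O(h^{5/3})$.

Proposition 2(b) now gives both lower bounds. ∎

### A.4 Proof of Theorem 3

**Lower bounds.** Use the temperatures, experts and cell weights of Step 4 above, and treat the cells with $c_j=0$ as there. If $\bar k=0$, the two densities are equal, which proves the first claim.

Now let $c_j\ne0$ and $\gamma:=2|c_j|+1$. Let $Z'$ follow the product Gauss–Hermite rule for $N(0,\gamma I_{d+1})$ with $2L$ nodes per axis. In $G'$, use the law of $\theta_j^*+\sqrt hZ'$.

In the variable $y=(\theta-\theta_j^*)/\sqrt h$, the operator $h\mathcal L$ becomes $\mathcal L_h=c_j\Box_y+O(\sqrt h)$, with polynomial coefficients. Define

$$\Pi_h(\phi):=\sum_{i=0}^{L-1}\frac1{i!}\,\mathbb E\big[(\mathcal L_h^i\phi)(Z')\big].$$

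Let $\phi_x$ be the Taylor polynomial of degree $2L-1$ of $y\mapsto u(x;\theta_j^*+\sqrt hy,\tau^*)$. On bounded sets, its remainder is $O(h^L)$, together with the derivatives of the remainder up to order $2L$. Since $\mathcal L$ does not involve $\tau$, equation (2) gives $(\tau\partial_\tau)^iu=\mathcal L^iu$. Expanding in $\log\tau$, we obtain

$$\mathbb E\,u(x;\theta_j^*+\sqrt hZ',e^h\tau^*)=\Pi_h(\phi_x)+O(h^L),$$

uniformly over $x\in M$.

On polynomials of degree at most $2L-1$, the functional $\Pi_h$ converges as $h\to0$ to expectation under the nondegenerate Gaussian $N(0,\gamma I+2c_jJ)$. The product rule with $2L$ nodes per axis represents this limit with strictly positive weights. No nonzero polynomial of degree at most $2L-1$ vanishes on its grid, so the linear map from weights to functionals is onto. For small $h$, the functional $\Pi_h$ is therefore represented by positive weights on the same grid. These weights sum to $\Pi_h(1)=1$.

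Let $Z$ have this distribution, and use the law of $\theta_j^*+\sqrt hZ$ in $G$. Each measure has $(2L)^{d+1}$ atoms in the cell, and the two averages of $u$ differ by $O(h^L)$. Proposition 2(b) applies with $\kappa=L$.

**Upper bound.** The manifold $M$ lies in no hyperplane, since otherwise it would lie on a pencil of spheres. Given an arc, choose $j$ with $c_j\ne0$ and $|\mathcal A_j'|\le m$. Choose $i_0\in\mathcal A_j$ with $w_{i_0}(0)>0$.

Lemma 1 with $\rho=0$ shows that, at the true atom, no derivative of the score in a nonzero direction of $(\alpha,\beta,\tau)$ vanishes identically on $U$. For each $i\in\mathcal A_j'$, the series $g_{i_0}-g_i'$ therefore has the same order as the difference of these parameters. That order is at most $s$.

Fix $x\in U$ at which none of the leading coefficients vanishes, and put $F_t(z):=\prod_{i\in\mathcal A_j'}(z-g_i'(x))^2$. This polynomial is nonnegative, has bounded coefficients, and vanishes at every score of $G_t'$ in the cell. By (5),

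$$t^{2ms}\lesssim w_{i_0}F_t(g_{i_0}(x))\le\sum_{i\in\mathcal A_j}w_iF_t(g_i(x))=O(t^v).$$

Thus $v\le2ms$, and Proposition 2(a) applies. ∎

### A.5 Proof of Theorem 4

After a rigid motion, every $x\in M$ has the form $(\bar x,0)$ with $\|\bar x\|=R$. Perturb $G^*$ slightly, if necessary, so that each centre $\alpha=(\bar\alpha,z)$ has $z\ne0$. For $\rho$ near $1$, define

$$\alpha(\rho):=\Big(\rho^2\bar\alpha,\ \operatorname{sgn}(z)\sqrt{\rho^2(R^2+\|\alpha\|^2)-R^2-\rho^4\|\bar\alpha\|^2}\Big).$$

Then $\alpha(1)=\alpha$, and expanding squares gives $\|x-\alpha(\rho)\|=\rho\|x-\alpha\|$ on $M$. Replacing $(\alpha_j,\beta_j,\tau)$ by $(\alpha_j(\rho),\rho\beta_j,\rho\tau)$ for all $j$ leaves every score unchanged. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

Assumption (A.3) is generic because $\dim E\ge2$.

For (A.2), let $V$ be the complex Zariski closure of $M$. It is irreducible because $M$ is connected and analytic. By Kummer theory, square roots of elements in distinct square classes of a field of characteristic zero are linearly independent over that field. It therefore suffices that no $r_j^2$, and no $r_i^2r_j^2$ with $i\ne j$, is a square in $\mathbb C(V)$. A function is not a square if it has a simple zero, meaning a zero with nonzero differential at a smooth point of $V$.

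Fix a polynomial $Q$ that is not identically zero on $V$. Consider the set of $\alpha\in\mathbb C^d$ for which $(x-\alpha)^\top(x-\alpha)$ has a simple zero on $V\setminus\{Q=0\}$. This set is constructible, and it is open by the implicit function theorem.

It is also nonempty. Take a smooth point $x_0$ with $Q(x_0)\ne0$. The vectors $z$ with $z^\top z=0$ span $\mathbb C^d$, so one of them is not orthogonal to the tangent space at $x_0$. Then $\alpha=x_0-z$ belongs to the set.

The complement thus lies in a proper algebraic subset, whose real points form a null set. Applying this with $Q=1$ and $Q=r_i^2$, and using Fubini's theorem, proves genericity.

On the unit sphere, $r_j^2=1+\|\alpha_j^*\|^2-2\alpha_j^{*\top}x$. The stated conditions make the zero hyperplanes $H_j$ of these affine functions distinct. For $d\ge3$, the points at which $H_j$ meets the complex sphere transversally span $H_j$ affinely. For each $i\ne j$, one of these points lies outside $H_i$, and it is the required simple zero. ∎

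### B.2 Proof of Proposition 2

**Part (a).** Following the integrated conditional moment idea of Bierens [2], define

$$\Psi_G(z):=\mathbb E\big[1_U(X)e^{z^\top X}p_G(\cdot\mid X)\big],\qquad\mathcal D(G,G'):=\|\Psi_G-\Psi_{G'}\|_{L^2([0,1]^d)}.$$

Then $\mathcal D\lesssim\mathbb E_X[d_H(p_G,p_{G'})]$. For small $\varepsilon$, the function $\mathcal D^2$ is analytic in the weights and parameters, because the closure of $U$ avoids the centres.

On an arc with $v<\infty$ we have $\mathcal D\asymp t^v$. Indeed, the leading coefficient of $p_{G_t}-p_{G_t'}$ is analytic on $U$ and hence nonzero almost everywhere, and the Laplace transform is injective.

We use the curve selection lemma [3, 12]: if a point lies in the closure of a semianalytic set, then some analytic curve starts at that point and lies in the set for all small $t>0$.

Suppose that $\mathcal D\gtrsim|\tau-\tau'|^\kappa$ fails on every $\mathcal G_k(\varepsilon)$. Then, for one of the finitely many assignments of atoms to cells, the semianalytic set

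$$\{(G,G',\epsilon):\ \epsilon>0,\ G,G'\in\mathcal G_k(\epsilon),\ \tau'>\tau,\ \mathcal D^2<\epsilon(\tau'-\tau)^{2\kappa}\}$$

has a limit point with $\epsilon=0$. Curve selection gives an arc with $v>\kappa s$, a contradiction. This proves the Hellinger bound.

For the rate, let $\widehat G$ minimize, over $H\in\mathcal G_k(\varepsilon)$, the $L^2([0,1]^d)$ norm of

$$z\mapsto\frac1n\sum_{i=1}^n1_U(X_i)e^{z^\top X_i}\big(e_{Y_i}-p_H(\cdot\mid X_i)\big).$$

Under $G$, this function has mean $\Psi_G-\Psi_H$. The summands are bounded and uniformly Lipschitz in the bounded finite-dimensional index $(z,H)$. The expected uniform deviation from the mean is therefore $O(n^{-1/2})$, uniformly in $G$ [16, Example 19.7 and Corollary 19.35]. Hence $\mathbb E_G\mathcal D(\widehat G,G)\lesssim n^{-1/2}$, and Jensen's inequality gives $\mathbb E_G|\widehat\tau-\tau|\lesssim n^{-1/(2\kappa)}$.

**Part (b).** Class probabilities are bounded below on $M$, so the Kullback–Leibler divergence between the two $n$-sample laws is $O(nh^{2\kappa})$. Take $h$ to be a small multiple of $n^{-1/(2\kappa)}$ and apply Le Cam's two-point bound. ∎

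### B.3 Proof of Proposition 3

**Step 1: Independence of exponentials.** Let $\mathbb A$ be the field of meromorphic functions on $U$ that are algebraic over the coordinates. It contains every $r_j$, and it is closed under differentiation in the chart of $U$.

We need a classical fact. If analytic functions $\phi_i\in\mathbb A$ have nonconstant pairwise differences, then the functions $e^{\phi_i}$ are linearly independent over $\mathbb A$. To see this, take a shortest relation, divide by one term, and differentiate. By minimality every term is constant, so some nonconstant $\phi\in\mathbb A$ has $\psi:=e^\phi\in\mathbb A$. Restricting to a generic line of the chart gives $d\phi=d\psi/\psi$ on a compact Riemann surface. This is impossible, because the left side has a multiple pole and the right side has only simple poles.

By (A.2), a function $\sum_jn_jg_j^*+a^\top x$ with $n_j\in\mathbb Z$ and $a\in E$ is constant on $U$ only if $a$ and all $n_j$ vanish. This has two consequences:

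- the functions $T_j:=e^{g_j^*}$ are algebraically independent over $\mathbb A$;
- the functions $e^{a^\top x}$, $a\in E$, are linearly independent over $\mathbb F:=\mathbb A(T_1,\dots,T_{k^*})$.

**Step 2: Removing the experts.** Put $D_j:=\sum_{i\in\mathcal A_j}w_i\sigma(g_i)$ and $D:=\sum_jD_j$. The Taylor coefficients of $D_j$ lie in $\mathbb A(T_j)$.

Expand each expert about its true value. For any index below $v$, the corresponding coefficient of $p_{G_t}-p_{G_t'}$ gives a finite identity

$$\sum_{j,\mathbf m}C_{j\mathbf m}(x)\,(\partial^{\mathbf m}S)(a_j^{*\top}x+b_j^*)=0,\qquad C_{j\mathbf m}\in\mathbb F.$$

Here $C_{j\mathbf 0}$ is the corresponding coefficient of $D_j/D-D_j'/D'$.

Clear the softmax denominators. On the affine hull of $M$, the expert factors become combinations of exponentials $e^{a^\top x}$, $a\in E$, with constant coefficients. By Step 1, the total coefficient of each exponential vanishes. The identity therefore remains true when the expert factors are evaluated at any point $x'$ of the affine hull, while the $C_{j\mathbf m}$ are still evaluated at $x$.

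Take $x'=x+Ry$, where $y\in E$ avoids the zero hyperplanes of the forms in (A.3), and let $R\to\infty$. Derivatives of $S$ of positive order tend to zero. The $j$-th expert tends to $e_{\ell_j(y)}$, where $\ell_j(y)$ indexes the largest entry of $a_j^{*\top}y$. Hence

$$\sum_jC_{j\mathbf 0}(x)\,e_{\ell_j(y)}=0.$$

Since $\ell_j(y)\ne\ell_j(-y)$, there are two adjacent chambers of the hyperplane arrangement on which $\ell_j$ differs. By (A.3), no other $\ell_i$ changes across their common wall. Subtracting the two identities gives $C_{j\mathbf 0}=0$. We conclude that

$$D_j/D_j'=\varphi+O(t^v)\quad\text{for all }j,\qquad\varphi:=D/D'.$$

**Step 3: Removing the normalization.** Since $k^*\ge2$, the coefficients of $\varphi$ of index below $v$ lie in $\mathbb A(T_1)\cap\mathbb A(T_2)=\mathbb A$. Write

$$D_j=\sum_{l\ge0}\frac{\mu_{jl}}{l!}\,\sigma^{(l)}(g_j^*),\qquad\mu_{jl}:=\sum_{i\in\mathcal A_j}w_i(g_i-g_j^*)^l.$$

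Each $\mu_{jl}$ is $O(t^l)$ and has coefficients in $\mathbb A$. The function $\sigma^{(l)}(g_j^*)$ is a polynomial of degree $l+1$ in $\sigma(g_j^*)$, which is transcendental over $\mathbb A$. These derivatives are thus linearly independent over $\mathbb A$, and

$$\mu_{jl}=\varphi\,\mu_{jl}'+O(t^v)\quad\text{for all }j,l.$$

Summing the case $l=0$ over $j$ gives $\varphi=1+O(t^v)$. The binomial theorem now yields (5).

Finally, the Taylor coefficients of the even part of (5) are polynomials in $x$. Those of the remaining part are polynomials times odd integer powers of $r_j$. By (A.2), the two parts vanish separately below order $v$. ∎
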